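# Which Classifiers Can Unlabeled Data Safely Improve? An All-or-Nothing Theorem for Two-Class Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We call a semi-supervised classifier safe if its expected error rate on unseen data never exceeds that of a given supervised classifier. We determine which supervised classifiers can be safely improved when two classes follow a correctly specified, continuous exponential family with identifiable mixtures, as in LDA and QDA. The supervised classifier is arbitrary, provided that it treats the two class names alike.

If it is a *vote*, a rule of an explicit form based on a positive semi-definite kernel, then no finite unlabeled sample allows a safe change of its untied predictions. Otherwise, on every compact set of parameters and with enough unlabeled data, a contrastive pessimistic classifier is safe and strictly better. Whenever the two class densities differ, its error tends to that of an oracle that knows the mixture.

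For LDA in dimension $d$, already $d+3$ unlabeled observations give a strict improvement on compact sets. For the symmetric Gaussian mixture, one observation suffices on the whole parameter space. In that model the nearest mean classifier is a vote, so every semi-supervised method that changes its predictions with positive probability is worse for some correctly specified distribution.

**Keywords:** semi-supervised learning, contrast, pessimism, error rate, exponential family, admissibility.

# 1 Outline

Bertazzi [1], extending the work of Loog [11], proved that generative classifiers based on exponential families can use unlabeled data without lowering the likelihood of the completed training set. Sections 7.2 and 7.2.1 of [1] point out two gaps: the guarantee does not concern the classification error, and it does not concern unseen data. We address both through the following question.

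> *For which supervised classifiers is there a semi-supervised classifier whose expected error rate on unseen data, at finite sample sizes, is never larger and sometimes smaller? When there is one, how much can it gain?*

Unlike [1], we assume that the model is correct. It is commonly believed that unlabeled data are then harmless. We show that this depends on the supervised classifier, and we identify the exceptions exactly.

Section 2 fixes the setting and reviews earlier work. In Section 3 we apply contrast and pessimism directly to the error rate and obtain a general criterion. Section 4 makes the criterion explicit for exponential families, which gives our main result, Theorem 4.4. Section 5 shows that in two Gaussian models the number of unlabeled observations needed for a strict improvement does not depend on the supervised classifier. Section 6 discusses the limits of the results.

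# 2 Preliminaries on Safe Classification

## 2.1 Rules and Their Errors

Feature vectors lie in a Borel subset of $\mathbb R^d$ with a $\sigma$-finite measure, and the labels are $\pm1$. A distribution $P$ has joint density $p(x,y)$ and marginal density $q_P(x)$. We observe independent samples $D=\{(x_i,y_i)\}_{i=1}^N$ from $p$ and $U=\{u_j\}_{j=1}^M$ from $q_P$. The number $N\ge1$ is fixed. We write $p(D)$ for the density of $D$, and $\bar D$ for $D$ with all labels reversed.

A *rule* is a measurable function $\delta(D,U,x)\in[-1,1]$. It assigns a new object $x$ to class $+1$ with probability $(1+\delta)/2$. Its error $e_P(\delta)$ is the probability of misclassifying a new object, averaged over the training data.

We require rules to treat the class names alike:
$$\delta(\bar D,U,x)=-\delta(D,U,x).$$
Standard classifiers with random tie-breaking do so. A rule is *supervised* if it ignores $U$. Throughout, $\delta_0$ is a given supervised rule.

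**Definition 2.1.** *A rule $\delta$ is safe on a set of distributions $\mathscr P$ if $e_P(\delta)\le e_P(\delta_0)$ for every $P\in\mathscr P$.*

Let $\langle\cdot,\cdot\rangle$ denote integration over $(D,x)$, and let $\|\cdot\|$ be the $L^1$ norm. Since $1-2e_P(\delta)=\mathbb E[Y\delta]$, symmetry gives
$$1-2e_P(\delta)=\mathbb E_U\langle\delta(\cdot,U,\cdot),k_P\rangle,\tag{2.1}$$
where
$$k_P(D,x)=\tfrac12\big(p(D)-p(\bar D)\big)\big(p(x,+1)-p(x,-1)\big).$$
We call $k_P$ the *payoff* of $P$. No rule has an error below the *oracle error*
$$e_P^*=\tfrac12(1-\|k_P\|).$$
This value is attained by $\operatorname{sign}k_P$, a rule that knows $P$ up to the class names and uses $D$ only to name the classes [4].

We call $P$ *informative* if $k_P\neq0$, which means that $p(\cdot,+1)\ne p(\cdot,-1)$. If $P$ is not informative, every rule has error $1/2$.

**Observation 2.2.** Our impossibility results also cover competitors that do not treat the class names alike. Suppose $\mathscr P$ is closed under exchanging the classes and such a competitor $\delta$ is safe. Then the rule $\frac12(\delta(D,U,x)-\delta(\bar D,U,x))$ is safe too. Wherever this rule equals $\pm1$, it coincides with $\delta$.

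## 2.2 Earlier Approaches

**Guarantees on the training set.** The methods of [1, 11] compare a candidate with the supervised solution under the least favorable labeling of $U$. Krijthe and Loog [9] showed that this cannot give an improvement for decreasing margin-based losses, and suggested studying safety in expectation. Li and Zhou [10] control the error rate on $U$, provided that the true labeling is one of a list of low-density separators.

**Asymptotic guarantees.** Unlabeled data help asymptotically under a correct model and may hurt under a wrong one [4, 5]. The estimators of [8, 17] do not increase the asymptotic variance. Mani et al. [12] showed, for a particular estimator of a mean, that such a guarantee can fail in finite samples.

**Rates.** Ţifrea et al. [15] found the minimax rates for the symmetric Gaussian mixture. Dughmi and Pour [7] showed that knowing the marginal can be much stronger than what a finite unlabeled sample can certify. A related distinction appears below. Neither paper compares errors exactly, distribution by distribution.

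**Decision theory.** Das Gupta [6] studied the optimality of Gaussian classification rules without unlabeled data. Seeger [13] explains that a Bayes classifier ignores unlabeled data when its prior makes the marginal irrelevant. Our duality arguments follow Wald's complete class method [16]. Priors that escape to infinity, or collapse to a quadratic form at a null hypothesis, are familiar from the testing results of Birnbaum [2] and of Brown and Marden [3]. We know of no earlier characterization of the classifiers that unlabeled data can safely improve.

## 2.3 Three Tools

We use the following published facts.

- **Minimax theorem [14].** If a function on a product of two compact convex sets is affine and continuous in each variable, then its maximum and minimum can be interchanged.
- **Density estimation [19].** Let $\mathscr Q$ be an $L^1$-compact set of densities. There are estimators $\widehat q_M(U)$, each taking finitely many values in $\mathscr Q$, and numbers $\varepsilon_M\to0$ such that
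$$\sup_{q\in\mathscr Q}\mathbb P_q\big(\|\widehat q_M-q\|>\varepsilon_M\big)\le\varepsilon_M.\tag{2.2}$$
- **Identifiability [18].** Finitely many distinct multivariate Gaussian densities are linearly independent.

For each $M$, the set of rules is convex and weak-* compact in $L^\infty$. We always use this topology for rules.

# 3 Contrast and Pessimism for the Error Rate

We take the two principles from [1, 11] and change what they act on. The contrast is the reduction in error, divided by the advantage of the oracle over guessing. The pessimism ranges over the distributions whose marginal is compatible with $U$.

## 3.1 Definition of the Classifier

For informative $P$ put $k_P^\circ=k_P/\|k_P\|$. Given a model $\mathscr P$, let $\mathscr K$ be the closure in $L^1\times L^1$ of
$$\{(q_P,k_P^\circ):P\in\mathscr P\text{ informative}\}.$$
Let $\mathscr Q$ be the projection of $\mathscr K$ on the first coordinate. The *fiber* of $q\in\mathscr Q$ is $\mathscr K_q=\{k:(q,k)\in\mathscr K\}$. Because of the closure, a fiber also contains limits of payoffs whose marginals only approach $q$.

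**Definition 3.1.** *A local payoff at $q$ is an element $\bar k$ of the closed convex hull of $\mathscr K_q$. The rule $\delta_0$ is locally optimal if $\langle\delta_0,\bar k\rangle=\|\bar k\|$ for some local payoff $\bar k$ at some $q$.*

The contrast of a rule $\delta$ is
$$\Gamma_\delta(q,k)=\int\langle\delta(\cdot,U,\cdot)-\delta_0,k\rangle\prod_{j=1}^Mq(u_j)\,dU.$$
It is continuous in $(q,k)$ and linear in $k$. By (2.1),
$$e_P(\delta_0)-e_P(\delta)=\big(\tfrac12-e_P^*\big)\,\Gamma_\delta(q_P,k_P^\circ).\tag{3.1}$$

**Assumption 3.2.** *The set $\mathscr K$ is compact.*

Under this assumption, for a non-empty closed set $C\subset\mathscr K$ define
$$V(C)=\max_{\delta\text{ supervised}}\ \min_{(q,k)\in C}\langle\delta-\delta_0,k\rangle.\tag{3.2}$$
The choice $\delta=\delta_0$ shows that $V(C)\ge0$.

**Definition 3.3.** *Let $C_M=\{(q,k)\in\mathscr K:\|q-\widehat q_M(U)\|\le\varepsilon_M\}$. The contrastive pessimistic rule $\delta_M(\cdot,U,\cdot)$ is a maximizer in (3.2) for $C=C_M$.*

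Only finitely many sets $C_M$ occur for each $M$, so $\delta_M$ is measurable.

We say that $U$ *covers* $P$ if $(q_P,k_P^\circ)\in C_M$. By (2.2) this has probability at least $1-\varepsilon_M$. In that case
$$\langle\delta_M(\cdot,U,\cdot)-\delta_0,k_P^\circ\rangle\ge V(C_M)\ge0.\tag{3.3}$$
In every case, the left-hand side is at least $-2$.

## 3.2 A Criterion for Safe Improvement

**Theorem 3.4.**

*i. Suppose $\delta_0$ is locally optimal, with local payoff $\bar k$ at $q$. For every $M$, every safe rule equals $\delta_0$ almost everywhere on the set where $\bar k(D,x)\neq0$ and $\prod_jq(u_j)>0$.*

*ii. Suppose Assumption 3.2 holds and $\delta_0$ is not locally optimal. Then there are $\gamma>0$ and $M_0$ such that, for all $M\ge M_0$ and all $P\in\mathscr P$,*
$$e_P(\delta_M)\le e_P(\delta_0)-\gamma\big(\tfrac12-e_P^*\big).\tag{3.4}$$

*iii. Suppose Assumption 3.2 holds, and let $\mathscr Q_1\subset\mathscr Q$ be a closed set on which every fiber is a single point. Then $e_P(\delta_M)\to e_P^*$ uniformly over the $P\in\mathscr P$ with $q_P\in\mathscr Q_1$.*

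*Proof.* *i.* If $\delta$ is safe, then $\Gamma_\delta\ge0$ on $\mathscr K$ by (3.1) and continuity. Linearity gives $\Gamma_\delta(q,\bar k)\ge0$. On the other hand, $\delta_0\bar k=|\bar k|$ almost everywhere, so the integrand $(\delta-\delta_0)\bar k\prod_jq(u_j)$ is non-positive. It therefore vanishes almost everywhere.

*ii.* Write $V(q)=V(\{q\}\times\mathscr K_q)$. The closed convex hull of $\mathscr K_q$ is compact, so the minimax theorem gives
$$V(q)=\min_{\bar k}\big(\|\bar k\|-\langle\delta_0,\bar k\rangle\big)>0,$$
where $\bar k$ ranges over the local payoffs at $q$.

Let $\delta^q$ attain $V(q)$. The pairs $(q',k)\in\mathscr K$ with $\langle\delta^q-\delta_0,k\rangle\le V(q)/2$ form a compact set whose projection does not contain $q$. Let $O_q$ be the complement of this projection in $\mathscr Q$. It is an open neighborhood of $q$.

Choose a finite subcover $O_{q_1},\dots,O_{q_m}$ of $\mathscr Q$ and put $4\gamma=\min_iV(q_i)$. Once $2\varepsilon_M$ is below a Lebesgue number of this cover, all marginals in $C_M$ lie in one $O_{q_i}$. Hence $V(C_M)\ge2\gamma$. By (3.3),
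$$\Gamma_{\delta_M}(q_P,k_P^\circ)\ge2\gamma(1-\varepsilon_M)-2\varepsilon_M.$$
This is at least $\gamma$ for large $M$, uniformly in $P$, and (3.1) gives (3.4).

*iii.* Let $\alpha_M$ be the supremum of $\|k-k'\|$ over $(q,k),(q',k')\in\mathscr K$ with $q\in\mathscr Q_1$ and $\|q-q'\|\le2\varepsilon_M$. Then $\alpha_M\to0$. Otherwise, compactness would give two different points in a fiber over $\mathscr Q_1$.

Suppose $U$ covers $P$. Using $\operatorname{sign}k_P$ as a candidate in (3.2), we get
$$V(C_M)\ge1-\langle\delta_0,k_P^\circ\rangle-2\alpha_M.$$
By (3.3), $\langle\delta_M(\cdot,U,\cdot),k_P^\circ\rangle\ge1-2\alpha_M$. Therefore $0\le e_P(\delta_M)-e_P^*\le\alpha_M+\varepsilon_M$. □

Inequality (3.4) has no remainder term. The loss caused by a misleading unlabeled sample is paid for by the gain on the other samples, at the same distribution $P$.

# 4 Safe Classification with Exponential Families

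## 4.1 Formulation of the Model

Let
$$p_\eta(x)=h(x)\exp\big(\eta\cdot t(x)-F(\eta)\big)$$
be a minimal exponential family with $h>0$ and open natural parameter space $\Omega$. As in [1, Section 5.2.2], split $t=(t_1,t_2)$ and let the two classes share the parameter of $t_2$, which may be absent. The prior $\pi\in(0,1)$ of class $+1$ is unknown.

Write the class parameters as $\eta_\pm=c\pm(\theta,0)\in\Omega$, and set
$$2\beta=\log\frac{\pi}{1-\pi}-F(\eta_+)+F(\eta_-),\qquad w=(\beta,\theta),\qquad\phi(x)=(1,t_1(x)).$$
Then
$$p(x,y)\propto h(x)\exp\big(c\cdot t(x)+y\,w\cdot\phi(x)\big).\tag{4.1}$$

**Assumption 4.1.** *(a) For every $v\ne0$, the distribution of $v\cdot t_1(X)$ has no atoms. (b) Any four distinct densities $p_\eta$ are linearly independent.*

Both conditions hold for Gaussian classes with known covariance, with a common unknown covariance (LDA), and with separate covariances (QDA).

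Put
$$n=\sum_iy_i,\qquad s=\sum_iy_i\phi(x_i),\qquad r_c(D,x)=p_c(x)\prod_ip_c(x_i).$$
From (4.1), the payoff is
$$k_{c,w}(D,x)=a(c,w)\,r_c(D,x)\sinh(w\cdot s)\sinh(w\cdot\phi(x)),\tag{4.2}$$
where $a(c,w)$ is positive and continuous. The distribution is informative exactly when $w\neq0$.

## 4.2 Votes

**Definition 4.2.** *A score is a function, not identically zero, of the form*
$$H(D,x)=\sum_{i=1}^Ny_i\,\phi(x_i)^TA\,\phi(x)+\sum_{l=1}^La_l\sinh(\beta_ln),\tag{4.3}$$
*where $A$ is a fixed symmetric positive semi-definite matrix, $L\ge0$, and $a_l,\beta_l>0$. A supervised rule is a vote if, for some score $H$, it equals $\operatorname{sign}H$ almost everywhere on $\{H\ne0\}$.*

In a vote, each labeled object supports its own class with a weight given by a fixed kernel. The second sum is an optional bias toward the more frequent label.

Ties matter in only one case. Suppose the block of $A$ that corresponds to $t_1$ is non-zero. For almost every $x$, the score is then a non-constant affine function of $\sum_iy_it_1(x_i)$, so $H\neq0$ almost everywhere by Assumption 4.1(a). If that block is zero, then $H$ has the sign of $n$. The rule then follows the majority label, and $H=0$ exactly when the class counts are equal.

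**Lemma 4.3.** *Let Assumption 4.1 hold, and restrict $(c,w)$ to a compact set $\Xi$ of parameters. Then:*

*i. Assumption 3.2 holds, and $\|k_{c,w}\|\le C|w|^2$ on $\Xi$ for some constant $C$;*

*ii. the fiber of a marginal with $\theta\ne0$ is a single point;*

*iii. every locally optimal rule is a vote.*

*Proof.* Write $w=\rho\omega$ with $\rho\ge0$ and $|\omega|=1$. The set
$$\tilde\Xi=\{(c,\rho,\omega):(c,\rho\omega)\in\Xi\}$$
is compact. We have $|\sinh(\rho z)|/\rho\le|z|e^{\rho|z|}$, and $\Omega$ is open. By dominated convergence, $k_{c,\rho\omega}/\rho^2$ extends to an $L^1$-continuous map on $\tilde\Xi$. Its value at $\rho=0$ is
$$a(c,0)\,r_c\,(\omega\cdot s)(\omega\cdot\phi(x)).\tag{4.4}$$
By Assumption 4.1(a), no value of this map is the zero function. After normalization we obtain a continuous map $\xi\mapsto(q_\xi,k^\circ_\xi)$ on $\tilde\Xi$ whose image contains $\mathscr K$. This proves *i*.

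By Assumption 4.1(b), a marginal with $\theta\neq0$ determines $c$, and determines $w$ up to sign. The payoff (4.2) is even in $w$, which proves *ii*. This payoff has the sign of the score with $A=ww^T$ and $L=0$.

Every other marginal is a single density $p_c$. Each element of its fiber is a positive multiple either of (4.4), or of $r_c\sinh(|\beta|n)$ with $\beta\neq0$. The fiber is compact and lies in a finite-dimensional space, so its convex hull is closed. Thus every local payoff at $p_c$ equals $r_cH$ with $H$ as in (4.3). This $H$ is not identically zero: when all $y_i=1$ and all $x_i=x$, it is positive for almost every $x$. This proves *iii*. □

## 4.3 The All-or-Nothing Theorem

**Theorem 4.4.** *Consider the model (4.1) under Assumption 4.1, and let $\delta_0$ be any supervised rule that treats the class names alike.*

*i. **Nothing.** Suppose $\delta_0$ is a vote with score $H$. For every finite $M$, every rule that is safe on the model equals $\delta_0$ almost everywhere on $\{H\ne0\}$.*

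*ii. **All.** Suppose $\delta_0$ is not a vote. Let $\Xi$ be any compact set of parameters, and let $\delta_M$ be the contrastive pessimistic rule for $\Xi$. There are $\gamma>0$ and $M_0$ such that (3.4) holds on $\Xi$ for all $M\ge M_0$. In particular, $\delta_M$ is then safe on $\Xi$ and strictly better at every informative distribution in $\Xi$. Moreover, $e_P(\delta_M)\to e_P^*$ for every $P$ in $\Xi$ whose two class densities differ.*

*Proof.* *i.* Fix $c\in\Omega$, and form $\mathscr K$ from the whole model. Letting $\rho\to0$ shows that the fiber of $p_c$ contains the normalization of (4.4) for every unit vector $\omega$. The parameters $w=(\beta_l,0)$ show that it also contains the normalization of each $r_c\sinh(\beta_ln)$.

By the spectral decomposition of $A$, a positive multiple of $r_cH$ is therefore a local payoff at $p_c$. The rule $\delta_0$ is locally optimal for this payoff, and $p_c>0$. Theorem 3.4.i gives the claim.

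*ii.* By Lemma 4.3, Assumption 3.2 holds and $\delta_0$ is not locally optimal. Parts *ii* and *iii* of Theorem 3.4 apply. □

**Example 4.5.** Consider any of the three Gaussian models above. Let $\delta_0$ be invariant under a common translation of all feature vectors, as are the usual LDA, QDA and nearest neighbor classifiers. We show that $\delta_0$ can be a vote only if it follows the majority label almost surely whenever $n\ne0$.

Write $\phi(x')^TA\phi(x)=\sum_jf_j(x')f_j(x)$, where the polynomials $f_j$ have maximal degree $m$. If they are all constant, the claim is clear. Otherwise, choose $v$ at which the degree $m$ part of some $f_j$ does not vanish. Translate all feature vectors by $\tau v$, for $\tau=1,2,\dots$. Then $H/\tau^{2m}$ converges to a positive multiple of $n$, while $\delta_0$ is unchanged. Hence $\delta_0=\operatorname{sign}n$ almost everywhere on $\{n\neq0\}$.

So every translation invariant rule that departs from a strict majority with positive probability falls in the second case of Theorem 4.4.

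# 5 Gaussian Discriminant Analysis with Few Unlabeled Observations

In Theorem 4.4, the number $M_0$ may depend on $\delta_0$, on $N$ and on $\Xi$. For LDA we now obtain a strict improvement from a number of observations that depends only on the dimension. For the symmetric Gaussian mixture we also remove the compactness restriction.

## 5.1 Linear Discriminant Analysis

**Theorem 5.1.** *Let the classes be Gaussian in $\mathbb R^d$, with unknown priors, means $\mu_\pm$ and common covariance $\Sigma$. Suppose $\delta_0$ is not a vote, and let $\Xi$ be a compact set of parameters. Then some rule that uses $d+3$ unlabeled observations satisfies (3.4) on $\Xi$ for some $\gamma>0$. If $\Sigma$ is known, three observations suffice.*

*Proof.* If there were no improvement, $\delta_0$ would remain optimal for some prior whatever unlabeled data were seen. We use distant unlabeled observations to concentrate that prior on a single marginal.

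For a probability measure $\lambda$ on $\tilde\Xi$, define
$$B_\lambda(u_1,\dots,u_j)=\int k_\xi^\circ\prod_{i=1}^jq_\xi(u_i)\,d\lambda(\xi).$$
Call $\lambda$ *$j$-neutral* if $\langle\delta_0,B_\lambda\rangle=\|B_\lambda\|$ for all $u_1,\dots,u_j$. The integrand is a continuous $L^1$-valued function on a compact set, so neutrality is preserved under weak limits. If $\lambda$ is $j$-neutral, then the posterior $d\lambda_u\propto q_\xi(u)\,d\lambda$ is $(j-1)$-neutral.

Suppose the conclusion fails with $M=d+3$. Then $\max_\delta\min_\xi\Gamma_\delta(q_\xi,k^\circ_\xi)=0$. By the minimax theorem there is a $\lambda$ with
$$\int\big(\|B_\lambda(U)\|-\langle\delta_0,B_\lambda(U)\rangle\big)\,dU=0.$$
The integrand is continuous and non-negative, so $\lambda$ is $(d+3)$-neutral.

*Step 1: the covariance.* As $\tau\to\infty$, uniformly in $\xi$,
$$\log q_\xi(\tau v)=-\tfrac12\tau^2v^T\Sigma^{-1}v+O(\tau).$$
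Hence every weak limit of $\lambda_{\tau v}$ is supported on the minimizers in
$$\psi(v)=\min_{\xi\in\operatorname{supp}\lambda}v^T\Sigma^{-1}v.$$
The function $\psi$ is locally Lipschitz, and thus differentiable almost everywhere. At a point of differentiability, every minimizer satisfies $2\Sigma^{-1}v=\nabla\psi(v)$.

Choose such a $v$ and replace $\lambda$ by a weak limit. Doing this $d$ times, with linearly independent vectors $v$, gives a 3-neutral measure on whose support $\Sigma$ is constant. If $\Sigma$ is known, we start from $M=3$ and skip this step.

*Step 2: the means.* Now, up to a term that does not depend on $\xi$,
$$\log q_\xi(\tau\Sigma v)=\tau\max(\mu_+\cdot v,\ \mu_-\cdot v)+O(1).$$
Take a point $o$ outside the compact set of means that occur in $\operatorname{supp}\lambda$. Let $\mu^*$ be a mean farthest from $o$, and put $v=\mu^*-o$. Then $\mu^*$ is the only mean that maximizes $\mu\cdot v$. A weak limit of $\lambda_{\tau\Sigma v}$ is therefore 2-neutral, and every parameter in its support has $\mu^*$ as one of its means.

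If no other mean occurs, all these parameters have the same marginal. Then $\delta_0$ is a vote, by the description of the fibers in the proof of Lemma 4.3. This is a contradiction.

Otherwise, let $\mu^{**}$ be a remaining mean farthest from $\mu^*$, and repeat the argument with $v=\mu^{**}-\mu^*$. We obtain a 1-neutral measure on whose support $\{\mu_+,\mu_-\}=\{\mu^*,\mu^{**}\}$.

*Step 3: the class priors.* Replacing $w$ by $-w$ changes neither the marginal nor the payoff. So we may assume that $c$ and $\theta\neq0$ are fixed and only $\beta$ varies. Put $z=\theta\cdot\sum_iy_ix_i$ and $b=\theta\cdot x$. Up to a positive factor, $B_\lambda(u)$ equals
$$\int\sinh(z+\beta n)\sinh(b+\beta)\cosh(\theta\cdot u+\beta)\,d\nu(\beta),$$
where $\nu$ is a non-zero finite measure with compact support. Letting $\theta\cdot u\to\pm\infty$ shows that $\delta_0B_\pm=|B_\pm|$ almost everywhere, where
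$$B_\pm=\int\sinh(z+\beta n)\sinh(b+\beta)e^{\pm\beta}\,d\nu(\beta).$$
By continuity, $B_+B_-\ge0$ for all $(z,b)\in\mathbb R^2$.

Fix the labels, and fix $z$ so large that $\sinh(z+\beta n)>0$ on $\operatorname{supp}\nu$. With $m_j=\int e^{j\beta}\sinh(z+\beta n)\,d\nu$, we have
$$2B_+=e^bm_2-e^{-b}m_0,\qquad2B_-=e^bm_0-e^{-b}m_{-2}.$$
Both functions of $b$ change sign exactly once, and they must do so at the same point. Thus $m_0^2=m_2m_{-2}$. This is equality in the Cauchy–Schwarz inequality, so $\nu$ is a point mass. Hence $\delta_0$ is the sign of a single payoff (4.2), which is a vote. This is again a contradiction. □

## 5.2 The Symmetric Gaussian Mixture

Let $Y$ be uniform on $\{\pm1\}$, and let $X\mid Y\sim\mathcal N(Y\theta,I)$ with $\theta\in\mathbb R^d$ unknown. This is the submodel $c=0$, $\beta=0$ of the Gaussian model with identity covariance. In this subsection $s=\sum_iy_ix_i$.

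**Theorem 5.2.** *Let $\delta_0$ be a supervised rule that treats the class names alike.*

*i. Suppose $\delta_0=\operatorname{sign}(s^TAx)$ almost everywhere, for some non-zero symmetric positive semi-definite $A$. For every finite $M$, every rule that is safe on this model equals $\delta_0$ almost everywhere.*

*ii. Otherwise, for every $M\ge1$ there is a rule $\tilde\delta_M$ with $e_\theta(\tilde\delta_M)<e_\theta(\delta_0)$ for all $\theta\neq0$. These rules can be chosen so that $e_\theta(\tilde\delta_M)\to e_\theta^*$ for every $\theta$.*

*Proof.* Part *i* follows from (4.4) and Theorem 3.4.i, exactly as in Theorem 4.4. We prove part *ii* in four steps.

*Step 1: reduction.* Let $\mathbb E_0$ denote expectation at $\theta=0$. Replace $\delta_0$ by $\mathbb E_0[\delta_0\mid s,x]$, and then by its odd part in $x$. By (4.2), no error changes. If the resulting rule were $\operatorname{sign}(s^TAx)$, so would be the original one, because an average of values in $[-1,1]$ equals $\pm1$ only if almost all of them do. We may thus assume that $\delta_0(s,x)$ is odd in each argument.

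For a measurable function $\delta(s,x,u)\in[-1,1]$, put
$$\Phi_\delta(\theta)=\mathbb E_0\big[(\delta-\delta_0)\sinh(\theta\cdot s)\sinh(\theta\cdot x)\cosh(\theta\cdot u)\big].$$
The odd part of $\delta$ in $s$ is a rule with $M=1$, and its error is
$$e_\theta(\delta_0)-\tfrac12e^{-(N+2)|\theta|^2/2}\,\Phi_\delta(\theta).\tag{5.1}$$

*Step 2: a gain at infinity.* We claim that for every $L>0$ there are a function $\delta$ and a constant $C_L$ such that
$$\Phi_\delta(\theta)\ge|\theta|^2\big(e^{L|\theta|}-C_L\big)\qquad\text{for all }\theta.\tag{5.2}$$

For each unit vector $\omega$, the measure $(1-\delta_0)\,d\mathbb P_0$ gives positive mass to $\{\omega\cdot s>0,\ \omega\cdot x>0\}$. Otherwise, oddness would give $\delta_0=\operatorname{sign}(s^T\omega\omega^Tx)$.

By compactness of the sphere, we can choose $\epsilon>0$ and finitely many points in the support of this measure with the following property. For each $\omega$, one of these points, denoted $(s_\omega,x_\omega)$, satisfies $\omega\cdot s_\omega>2\epsilon$ and $\omega\cdot x_\omega>2\epsilon$. Take $R>L+3\epsilon$ so large that, for all $\omega$,
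$$|R\omega-2s_\omega|<R-3\epsilon,\qquad|R\omega-2x_\omega|<R-3\epsilon.$$
Define the open set
$$E=\{(s,x,u):|u+s-x|<R-3\epsilon,\ |u-s+x|<R-3\epsilon\}.$$
Let $\delta=1$ on $E$, and $\delta=\delta_0$ elsewhere.

The set $E$ contains every point $(s_\omega,x_\omega,R\omega-s_\omega-x_\omega)$. Hence the image of $(1-\delta_0)\mathbb 1_E\,d\mathbb P_0$ under $s+x+u$ has the whole sphere of radius $R$ in its support. By compactness, it gives mass at least some $\kappa>0$ to every ball of radius $2\epsilon$ centered on that sphere.

Now apply the identity
$$4\sinh a\sinh b\cosh z=\cosh(z+a+b)+\cosh(z-a-b)-\cosh(z+a-b)-\cosh(z-a+b).$$
Keeping the first term only on the ball around $R\theta/|\theta|$, and dropping the second term, we get
$$4\Phi_\delta(\theta)\ge\tfrac\kappa2e^{(R-2\epsilon)|\theta|}-4e^{(R-3\epsilon)|\theta|}.$$
This gives (5.2) for large $|\theta|$. On bounded sets $|\Phi_\delta(\theta)|/|\theta|^2$ is bounded, so the claim follows.

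*Step 3: a gain everywhere.* We claim that for some $\delta$ and some $\gamma>0$,
$$\Phi_\delta(\theta)\ge\gamma|\theta|^2\qquad\text{for all }\theta.\tag{5.3}$$
Suppose not. By weak-* compactness, for each $j\geq1$ there is a finite set of non-zero parameters on which no $\delta$ satisfies (5.3) with $\gamma=1/j$. The minimax theorem gives a probability measure $\lambda_j$ on this set with
$$\max_\delta\int\frac{\Phi_\delta(\theta)}{|\theta|^2}\,d\lambda_j=\mathbb E_0\big[|B_j|-\delta_0B_j\big]\le\frac1j,\tag{5.4}$$
where
$$B_j(s,x,u)=\int\frac{\sinh(\theta\cdot s)\sinh(\theta\cdot x)\cosh(\theta\cdot u)}{|\theta|^2}\,d\lambda_j.$$
We may take $\lambda_j$ symmetric under $\theta\mapsto-\theta$.

By (5.2) and (5.4), $\int e^{L|\theta|}\,d\lambda_j\le C_L+1$ for every $L$. Write $\theta=\rho\omega$ and view the $\lambda_j$ as measures on $[0,\infty)\times S^{d-1}$. A subsequence converges weakly to a probability measure $\lambda$ with finite exponential moments of all orders. By uniform integrability, $B_j$ converges pointwise along this subsequence to
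$$B(s,x,u)=s^TAx+\int_{\rho>0}\frac{\sinh(\theta\cdot s)\sinh(\theta\cdot x)\cosh(\theta\cdot u)}{|\theta|^2}\,d\lambda,\qquad A=\int_{\rho=0}\omega\omega^T\,d\lambda.$$
Fatou's lemma and (5.4) give $\delta_0B=|B|$ almost everywhere.

If $\lambda(\rho>0)=0$, then $A$ has trace one and $\delta_0=\operatorname{sign}(s^TAx)$, which is excluded. So there is a point $\theta_0\ne0$ in the support of $\lambda$.

The function $B_0(s,x)=B(s,x,0)$ is real analytic, and $B_0(\theta_0,\theta_0)>0$. Its zero set is therefore null. By continuity of $B$, we have $\delta_0=\operatorname{sign}B_0$ almost everywhere and $B(s,x,u)B_0(s,x)\ge0$ everywhere.

Let $G_+$ and $G_-$ be the closures of $\{B_0>0\}$ and $\{B_0<0\}$. Together they cover $\mathbb R^{2d}$. If $(s,x)\in G_+\cap G_-$, then $B(s,x,u)=0$ for every $u$. Taking the Laplacian in $u$ and using the symmetry of $\lambda$, we find
$$\int_{\rho>0}e^{\theta\cdot u}\sinh(\theta\cdot s)\sinh(\theta\cdot x)\,d\lambda=0\qquad\text{for all }u.$$
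By uniqueness of the Laplace transform, $\sinh(\theta\cdot s)\sinh(\theta\cdot x)$ vanishes on the support of $\lambda$. In particular, $(\theta_0\cdot s)(\theta_0\cdot x)=0$.

So the connected set $\{\theta_0\cdot s>0,\ \theta_0\cdot x>0\}$ does not meet $G_+\cap G_-$. It contains $(\theta_0,\theta_0)$, and hence $\delta_0=1$ almost everywhere on it. Oddness now gives $\delta_0=\operatorname{sign}(s^T\theta_0\theta_0^Tx)$, which is excluded. This proves (5.3).

By (5.1), we have obtained a rule $\delta'$ that uses one unlabeled observation and satisfies
$$e_\theta(\delta_0)-e_\theta(\delta')\ge g(\theta):=\tfrac\gamma2|\theta|^2e^{-(N+2)|\theta|^2/2}.$$

*Step 4: reaching the oracle.* Fix an integer $L\ge1$. Let $\delta_M^L$ be the contrastive pessimistic rule for the compact set $\{|\theta|\le4L\}$. Let $\zeta_M^L$ equal $\delta_M^L$ on the event $T=\{\frac1M\sum_j|u_j|\le L\}$, and $\delta_0$ otherwise.

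For $|\theta|\le4L$, inequality (3.3) and Lemma 4.3 give a constant $C'_L$ with
$$e_\theta(\zeta_M^L)-e_\theta(\delta_0)\le\varepsilon_M\|k_\theta\|\le C'_L\varepsilon_M|\theta|^2.$$
For $|\theta|>4L$, bounding the likelihood ratio of $U$ on $T$ gives
$$e_\theta(\zeta_M^L)-e_\theta(\delta_0)\le\mathbb P_\theta(T)\le e^{M(L|\theta|-|\theta|^2/2)}\le e^{-M|\theta|^2/4}.$$
There is thus an $M_L$ such that, for $M\ge M_L$ and $\theta\ne0$, the applicable bound is less than $g(\theta)/L$. For such $M$, the rule
$$\tfrac1L\,\delta'+\big(1-\tfrac1L\big)\zeta_M^L\tag{5.5}$$
is strictly better than $\delta_0$ at every $\theta\neq0$.

By Theorem 3.4.iii, we may also require that $e_\theta(\delta_M^L)\le e_\theta^*+1/L$ whenever $M\geq M_L$ and $1/L\le|\theta|\le4L$. Take the $M_L$ strictly increasing. Define $\tilde\delta_M$ by (5.5) for $M_L\le M<M_{L+1}$, and as $\delta'$ for $M<M_1$. For fixed $\theta\neq0$ and large $L$, Markov's inequality for the complement of $T$ gives
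$$e_\theta(\tilde\delta_M)\le e_\theta^*+\frac{2+\mathbb E_\theta|X|}{L}.$$
The last term tends to zero as $M\to\infty$. At $\theta=0$, all errors equal $1/2$. □

**Corollary 5.3.** *In the symmetric Gaussian mixture, let $\delta_0=\operatorname{sign}(s\cdot x)$ be the nearest mean classifier, which plugs in the maximum likelihood estimate $s/N$. Any semi-supervised method that changes its predictions with positive probability has a strictly larger error for some $\theta$.*

*Proof.* Apply Theorem 5.2.i with $A=I$, together with Observation 2.2. □

**Observation 5.4.** The corollary applies to EM, to self-training and to the likelihood method of [1, 11]. It holds even when much could be gained. For fixed $N$ and $|\theta|>0$, the error of the nearest mean classifier tends to $1/2$ as $d\to\infty$, while $e_\theta^*$ does not depend on $d$. A learner that is told the marginal can use the oracle rule, which is safe. For questions of safety, knowing the marginal is therefore different from having an arbitrarily large finite sample from it.

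# 6 Conclusions

## 6.1 On the Meaning of the Results

In the models studied here, the possibility of safe semi-supervised learning depends on the form of the supervised classifier. A vote is already optimal for some weighting of the problems in which the two class densities are equal or nearly equal. No finite unlabeled sample can rule out those problems, so any change to its untied predictions has a cost. Every other rule leaves room for improvement on those problems. That room pays for using the unlabeled data fully elsewhere.

## 6.2 On the Assumptions

The positive results need a correct model, and they concern the expected error of possibly randomized rules. Theorems 4.4.ii and 5.1 also need a compact set of parameters. Theorems 5.1 and 5.2 are existence results, and they give no explicit lower bound on the gain from a few observations.

The negative results extend to every larger model, including the class of all distributions. They show that some degradation must occur, but it may be small.

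## 6.3 Future Research

We have not determined whether a number of unlabeled observations that depends only on the dimension suffices for QDA. Other open problems are the extension to more than two classes and to supervised rules that favor one class name. Finally, Definition 3.3 involves an infinite-dimensional minimax problem, and practical use would require an efficient approximation that keeps the guarantee.
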